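# Limits of Hyper-Parameter Tuning in Non-Convex Sinkhorn Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate an exact solution of the non-convex Sinkhorn robust testing problem can be on fresh data. The two hypotheses have densities on $[0,1]^d$, $d\ge2$, their optimal decision region has bounded perimeter, and $n$ samples of each are given. We construct hypotheses for which the excess risk is at least $n^{-1/(d+1)}$, up to logarithmic factors, simultaneously for all radii and regularization parameters below a fixed constant. The bound therefore applies to cross-validation and to oracle tuning. An explicit tuning attains this rate on the whole class. The rate is better than those available at zero radius and, for $d\ge3$, near the Wasserstein limit. It is nevertheless polynomially worse than the minimax rate $n^{-1/d}$, which is recovered by fixing the dual multiplier in place of the radius.

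## I. Introduction

When two hypotheses are known only through samples, a detector has to be protected against the sampling error in its training data. Robust hypothesis testing does this by optimizing against an uncertainty set around each hypothesis. The approach goes back to Huber [2]. Later work built the sets from the KL-divergence [3], the Wasserstein distance [4] and the Sinkhorn discrepancy [5].

Wang, Gao and Xie [1] proposed to minimize the larger of the two worst-case error probabilities over Sinkhorn sets directly, without a convex surrogate. Their model has two hyper-parameters, a radius $\bar\rho$ and a regularization parameter $\varepsilon$, which they select by cross-validation. They interpret the robust risk of a fixed detector as a regularized risk, and they close by asking for statistical guarantees on the choice of $(\varepsilon,\bar\rho)$. We answer this question for their problem over all measurable detectors.

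Existing generalization bounds for Wasserstein and Sinkhorn models [7]–[9] concern loss classes of controlled complexity, so they do not cover this problem. The closest work is that of García Trillos and Murray [10]. They identify overfitting, consistent and underfitting regimes for a total-variation penalty when the Bayes region has finite perimeter. Adversarial and probabilistic robustness are known to act as perimeter penalties [11], [12], and rates under bounded attacks appear in [13], [14]. In those models the penalty weight or the attack size is an input. In the Sinkhorn model it is determined by a dual multiplier that is optimized together with the detector, and this changes the rate. We know of no earlier out-of-sample rate, upper or lower, for the unrestricted Sinkhorn detector.

Our contributions are the following.

1. We construct hypotheses on which no tuning achieves excess risk below $n^{-1/(d+1)}$, up to logarithms (Theorem 1). The same construction gives larger lower bounds at zero radius and near the Wasserstein limit (Theorem 2).
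2. We show that $\varepsilon=n^{-2/(d+1)}$ and $\bar\rho\approx\varepsilon^{3/2}$ attain the exponent $1/(d+1)$ (Theorem 3).
3. We show that the same dual objective with a fixed multiplier attains the minimax exponent $1/d$ (Theorem 4).

| Detector | Best worst-case excess risk, up to logarithms |
|---|---|
| Near-Wasserstein, $\varepsilon\le n^{-2/d}$ | at least $n^{-2/(3d)}$ |
| Kernel plug-in, $\bar\rho=0$ | at least $n^{-1/(d+2)}$ |
| Sinkhorn, both parameters tuned | exactly $n^{-1/(d+1)}$ |
| Fixed multiplier | exactly $n^{-1/d}$, which is minimax |

All proofs are in the Appendix.

*Notations.* We write $|A|$ for volume, $\mathrm{Per}(A)$ for the total variation of $\mathbf 1_A$, $B(x,u)$ for an open Euclidean ball, and $\mathbb P\varphi$ for $\int\varphi\,d\mathbb P$. The density of $\mathcal N(0,b^2I_d)$ is $q_b$, and $Q_bA=q_b*\mathbf 1_A$. Throughout,
$$d\ge2,\qquad X=[0,1]^d,\qquad \ell=\log n,\qquad s=n^{-1/d},\qquad \nu_b=(nb^d)^{-1/2}.$$

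## II. Problem Setup

### A. Sinkhorn Detectors

For $k=1,2$, let $x_1^k,\dots,x_n^k$ be independent samples from $\mathbb P_k$, with empirical distribution $\widehat{\mathbb P}_k$. We identify a detector with the measurable set $E\subseteq\mathbb R^d$ on which it accepts $H_2$. Its error regions are $E_1=E$ and $E_2=E^c$.

We use the transport cost $\frac12\|x-z\|^2$ on $\mathbb R^d$. As in the experiments of [1], one pair $\varepsilon>0$, $\bar\rho\ge0$ serves both hypotheses. Put $h=\sqrt\varepsilon$ and $r=\bar\rho/\varepsilon$. The Sinkhorn uncertainty sets of [1] are then
$$\mathcal P_k=\Big\{\frac1n\sum_i\mu_i:\ \frac1n\sum_i\mathrm{KL}\big(\mu_i\,\|\,\mathcal N(x_i^k,\varepsilon I_d)\big)\le r\Big\}.$$
A *Sinkhorn detector* is any solution of
$$S=\min_E\ \max_{k=1,2}F_k(E),\qquad F_k(E)=\sup_{\mathbb P\in\mathcal P_k}\mathbb P(E_k).\tag{1}$$
This is Problem (1) of [1]. Strong duality [6, Theorem 1] gives
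$$F_k(E)=\inf_{\lambda>0}\big\{\lambda r+\widehat{\mathbb P}_k\,\psi_\lambda(Q_hE_k)\big\},\qquad \psi_\lambda(p)=\lambda\log\big(1+(e^{1/\lambda}-1)p\big).\tag{2}$$
For $r=0$ we allow $\lambda=\infty$, with $\psi_\infty(p)=p$ and $\lambda r=0$.

We use Lyapunov's theorem in the following form [17]. Given finitely many finite atomless measures, the vectors of measures of sets form a compact convex set. This set also contains the vector of integrals of every measurable $\varphi:\mathbb R^d\to[0,1]$.

By (2), $F_k$ is a concave upper semicontinuous function of the vector $(Q_hE_k(x_i^k))_i\in[0,1]^n$. Such a function on a polytope is continuous, so (1) has a solution.

### B. Statistical Model

The out-of-sample risk is $\mathcal R(E)=\max_k\mathbb P_k(E_k)$. We set $\mathcal R^*=\min_E\mathcal R(E)$ and call $\mathcal R(E)-\mathcal R^*$ the excess risk.

**Assumption 1 (The Class $\mathcal C_L$).** The distributions $\mathbb P_1,\mathbb P_2$ are supported on $X$, where their densities satisfy $1/L\le f_k\le L$. Some set $E^*$ with $\mathrm{Per}(E^*)\le L$ attains $\mathcal R^*$. ♣

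No smoothness of the densities is required. The perimeter bound matches the density regularizer of [1, Section IV], which is a weighted perimeter of the decision region.

## III. Lower Bounds for Every Tuning

**Theorem 1 (Limit of Tuning).** There are constants $L_0,c_0,C_0>0$, depending only on $d$, and for each large $n$ a pair in $\mathcal C_{L_0}$, with the following property. With probability tending to one, simultaneously for all $0<\varepsilon\le c_0$ and $0\le\bar\rho\le c_0$, every Sinkhorn detector $E$ satisfies
$$\mathcal R(E)-\mathcal R^*\ \ge\ n^{-1/(d+1)}(\log n)^{-C_0}.\qquad\diamondsuit$$

The hyper-parameters may thus depend on the training data, on validation data, and on the true distributions. Some upper limit on $\bar\rho$ is unavoidable. For a large enough radius every detector has robust risk $1$, and then $E^*$ itself solves (1).

**Theorem 2 (Two Limiting Regimes).** Theorem 1 holds, for other pairs in $\mathcal C_{L_0}$, with $n^{-1/(d+1)}$ replaced by

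- (i) $n^{-1/(d+2)}$, if the tuning is restricted to $\bar\rho=0$;
- (ii) $n^{-2/(3d)}$, if the tuning is restricted to $\varepsilon\le n^{-2/d}$. ◇

All three bounds come from one construction. It has a small constant $\theta\le1/4$ and two parameters $w,a\to0$. Let
$$Z_1=\{z\in X:z_1<\tfrac14\},\qquad Z_0=\{z\in\mathbb R^d:\tfrac14\le z_1\le\tfrac34\},\qquad Z_2=\{z\in X:z_1>\tfrac34\}.$$
Put $D=w^{1-1/d}$. The *islands* of $Z_1$ are the balls of radius $w$ centered at the points $y_1,\dots,y_J$ of
$$D\mathbb Z^d\cap\big([\tfrac1{16},\tfrac3{16}]\times[\tfrac14,\tfrac34]^{d-1}\big).$$
The islands of $Z_2$ are their mirror images under $z_1\mapsto1-z_1$. Since $J\asymp D^{-d}=w^{1-d}$, the islands have total volume of order $w$ and total perimeter of order $1$.

On $X$, define
$$f_1=\begin{cases}\theta\text{ on the islands and }m\text{ elsewhere}&\text{in }Z_1,\\ 1+a\text{ for }z_1\le\frac12\text{ and }1-a\text{ for }z_1>\frac12&\text{in }Z_0,\\ 2\theta\text{ on the islands and }\theta\text{ elsewhere}&\text{in }Z_2,\end{cases}$$
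where $m\in[1,3]$ normalizes $f_1$. Let $f_2$ be the mirror image of $f_1$.

The set $E^*=\{f_2>f_1\}$ minimizes the sum of the two errors. These errors are equal by symmetry, so $E^*$ attains $\mathcal R^*$. Within $X$, it is the half-space $U=\{z_1>\frac12\}$ with the decision reversed on every island. Hence the pair lies in $\mathcal C_{L_0}$ for some $L_0$ depending only on $d$ and $\theta$.

**Remark 1 (Heuristic for the Exponent).** In $Z_0$ the signal is weak. Fitting the noise there lowers both smoothed empirical errors by about $\nu_h$, while the adversary can add at most $\sqrt r$. To prevent overfitting one needs $r\gtrsim\nu_h^2$, that is, $\bar\rho\gtrsim h^{2-d}/n$.

Once the detector stops overfitting, its boundary is small and the entire budget acts on that boundary. Islands smaller than $\max\{h,\bar\rho^{1/3}\}$ are then abandoned. The least value of $\max\{h,(h^{2-d}/n)^{1/3}\}$ is $n^{-1/(d+1)}$. The main task of the proof is to exclude intermediate solutions, which would overfit slightly and still keep the islands. □

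## IV. Attainable Rates

### A. Optimal Choice of the Hyper-Parameters

The exponent in Theorem 1 is sharp, and it is attained without knowledge of $L$.

**Theorem 3 (Matching Upper Bound).** There are constants $K,C$, depending only on $d$, such that the following holds. Take
$$\varepsilon=n^{-2/(d+1)},\qquad\bar\rho=\varepsilon^{3/2}(\log n)^K.$$
For $n\ge n_0(d,L)$ and every pair in $\mathcal C_L$, with probability at least $1-1/n$, every Sinkhorn detector satisfies
$$\mathcal R(E)-\mathcal R^*\le n^{-1/(d+1)}(\log n)^C.\qquad\diamondsuit$$

Together with Theorem 2, this shows that for $d\ge3$ the radius and the entropic smoothing are both needed to reach the best rate.

### B. Fixing the Multiplier

Fixing the dual multiplier is a familiar computational device [6], [16]. Setting $\lambda=1$ in (2) and dropping the constant $r$ gives
$$\min_E\ \max_{k=1,2}\ \widehat{\mathbb P}_k\log\big(1+(e-1)\,Q_hE_k\big).\tag{3}$$
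In the present problem this device also improves the statistical rate.

**Theorem 4 (Minimax Rate).** There are constants $K,C$, depending only on $d$, such that the following holds. Take $\varepsilon=n^{-2/d}(\log n)^{2K}$. For $n\ge n_0(d,L)$ and every pair in $\mathcal C_L$, with probability at least $1-1/n$, every solution of (3) satisfies
$$\mathcal R(E)-\mathcal R^*\le n^{-1/d}(\log n)^C.$$
Conversely, if $L\ge6d$, every procedure has expected excess risk at least $c_d\,n^{-1/d}$ on some pair in $\mathcal C_L$, where $c_d>0$. ◇

The exponent $1/d$ is known for related boundary classes [15], and the converse is a standard argument. The point of the theorem is the comparison with Theorem 1. On the hard pair, with probability tending to one, no solution of (3) solves (1) for any $\varepsilon,\bar\rho\le c_0$.

## V. Concluding Remarks

For decision regions of bounded perimeter, tuning the exact Sinkhorn test yields the exponent $1/(d+1)$ and no better. The remaining gap to the minimax exponent is caused by the radius constraint.

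Our lower bounds concern all measurable detectors and one pair of hyper-parameters shared by both hypotheses. They do not cover the random feature restriction or the CVaR relaxation of [1], each of which adds regularization of its own. It remains open whether either of these, or separate hyper-parameters for the two hypotheses, can reach the exponent $1/d$. We have not optimized the logarithmic factors.

## Appendix: Proofs of Technical Results

Throughout, $n$ is large. We use the following conventions.

- The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, depend only on $d$ and $L$.
- We write $A\preceq B$, or $A=\widetilde O(B)$, if $|A|\le\ell^{C'}B$ for an exponent $C'$ depending only on $d$.
- We put $g=\ell^K$. The hidden exponents never depend on $K$, which is chosen last.

### A. Preliminary Lemmas

The function $\psi_\lambda$ is concave and increasing in $p$, takes values in $[0,1]$, and is non-increasing in $\lambda$. It satisfies
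$$1+\lambda\log p\le\psi_\lambda(p)\le e^{1/\lambda}p,\qquad\psi_\lambda(p)\ge p+\frac{p(1-p)}{6\max\{1,\lambda\}},\qquad\psi_1(p)\le p+2p(1-p).\tag{4}$$
The last two bounds hold because, on $[0,1]$, the second derivative of $t\mapsto\log(1+(e^t-1)p)$ lies between $e^{-1}p(1-p)$ and $e\,p(1-p)$.

Let $G$ be a standard Gaussian vector and $p=Q_bE$. Then
$$\|\nabla p\|\lesssim b^{-1}\sqrt\ell\,\big(p(1-p)+1/n\big),\tag{5}$$
$$\log p(x)\ge2\log p(y)-\|x-y\|^2/b^2,\tag{6}$$
$$\Pr(\|G\|\ge t)\le2^{d/2}e^{-t^2/4}.\tag{7}$$
For (5), write $\partial_ep(x)=b^{-1}\mathbb E[\langle G,e\rangle\mathbf 1_E(x+bG)]$, truncate at $|\langle G,e\rangle|=2\sqrt\ell$, and repeat for $E^c$. Inequality (6) is Cauchy–Schwarz, and (7) is Markov's inequality.

For $b\le1$ let $X_b=[-b\ell,1+b\ell]^d$, so that $|X_b\setminus X|\preceq b$. By (7), a Gaussian of bandwidth at most $b$ centered in $X$ has mass at most $1/n$ outside $X_b$. Partition $X$ into cubes of side $1/\lceil1/(s\ell)\rceil$, called *cells*. Finally, put $\xi_b^k=q_b*(\widehat{\mathbb P}_k-\mathbb P_k)$ and $h_0=s\ell^{-6}$.

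**Lemma 1.** With probability at least $1-n^{-2}$, the following hold for $k=1,2$.

- (a) $\frac12\mathbb P_k(I)\le\widehat{\mathbb P}_k(I)\le2\mathbb P_k(I)$ for every cell $I$.
- (b) $\|\xi_b^k\|_\infty+b\|\nabla\xi_b^k\|_\infty\preceq\nu_b$ for all $b\in[h_0,1]$.

*Proof.* Each cell has expected count of order $\ell^d\ge\ell^2$, so (a) follows from Chernoff's bound.

The variables $q_b(z-x_i^k)$ and $b\,\partial_jq_b(z-x_i^k)$ have size and variance $O(b^{-d})$. At fixed $(b,z)$, Bernstein's inequality gives a deviation $O(\ell\nu_b+\ell^2\nu_b^2)$ with failure probability $O(e^{-\ell^2})$. This deviation is $\widetilde O(\nu_b)$, because $\nu_b\le\ell^{3d}$.

All Lipschitz constants in $(b,z)$ are polynomial in $n$, so a net of polynomial size handles $\mathrm{dist}(z,X)\le\ell$. For the remaining $z$, the Gaussian tails are below $1/n$. ∎

We work on this event from now on. The next lemma bounds the sampling error of every detector by its variance regularizer. The heat-flow representation of the noise as a divergence is borrowed from the matching literature [18].

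**Lemma 2.** Let $b\in[s\ell^2,1]$. For any set $E$, put $p=Q_bE$ and $V=\int_Xp(1-p)$. Then

- (i) $|(\widehat{\mathbb P}_k-\mathbb P_k)p|\preceq\nu_b(V+b)$;
- (ii) $\widehat{\mathbb P}_k[p(1-p)]\ge cV-1/n$;
- (iii) $\int_X|p-\mathbf 1_E|\preceq V+b$.

*Proof.* Let $b'=b/\sqrt2$ and $\tilde p=Q_{b'}E$, so that $p=q_{b'}*\tilde p$. Jensen's inequality gives $q_{b'}*(\tilde p(1-\tilde p))\le p(1-p)$. Integrating over $X$ and using $Q_{b'}X\ge c$ on $X$, we get $\int_X\tilde p(1-\tilde p)\lesssim V$. Together with (5), this yields
$$\int_{X_b}\tilde p(1-\tilde p)\preceq V+b,\qquad\int_{X_b}\|\nabla\tilde p\|+\mathrm{Per}(X_b)\preceq\frac{V+b}{b}.$$

(i) We have $(\widehat{\mathbb P}_k-\mathbb P_k)p=\int_{X_b}\tilde p\,\xi_{b'}^k+O(1/n)$. Since $\partial_tq_t=t\Delta q_t$,
$$\xi_{b'}^k=\xi_1^k-\operatorname{div}W,\qquad W=\int_{b'}^1t\,\nabla\xi_t^k\,dt.$$
For $d\ge2$ the function $t\mapsto t\nu_t$ is non-increasing. Hence Lemma 1(b) gives $\|W\|_\infty+\|\xi_1^k\|_\infty\preceq b\nu_b$. Integration by parts on $X_b$ proves (i).

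(ii) By (5), $\log(p(1-p)+1/n)$ varies by $o(1)$ on each cell. Now apply Lemma 1(a).

(iii) The integral equals
$$\int_X\iint q_{b'}(x-v)\,q_{b'}(v-y)\,|\mathbf 1_E(x)-\mathbf 1_E(y)|\,dy\,dv\,dx.$$
The points $v\in X_b$ contribute at most $2\int_{X_b}\tilde p(1-\tilde p)$, and the others at most $1/n$. ∎

**Lemma 3.** For every set $E$ and every $u>0$,
$$F_k(E)\le\widehat{\mathbb P}_k\{x:\mathrm{dist}(x,E_k)<u\}+\frac{8\bar\rho}{u^2}+2^{d/2}e^{-u^2/(8h^2)}.$$
The last term is at most $1/n$ when $u\ge h\ell$.

*Proof.* Take $\lambda=8h^2/u^2$ in (2). At points of distance at least $u$ from $E_k$, combine $\psi_\lambda(p)\le e^{1/\lambda}p$ with (7). At the other points use $\psi_\lambda\le1$. ∎

**Lemma 4.** Let $E$ solve (1), and suppose $S<1$. Then the infimum in (2) is attained at some $\lambda_k\in(0,\infty]$, which is finite if $r>0$. Put
$$p_i^k=Q_hE_k(x_i^k),\qquad t_i^k=\psi_{\lambda_k}(p_i^k),\qquad\alpha_i^k=e^{(1-t_i^k)/\lambda_k},\qquad A_k(z)=\frac1n\sum_i\alpha_i^k\,q_h(z-x_i^k).$$
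Then $1\le\alpha_i^k\le1/p_i^k$. Moreover, for some $\tau\in(0,\infty)$, we have $A_2\ge\tau A_1$ a.e. on $E$ and $A_2\le\tau A_1$ a.e. on $E^c$.

*Proof.* Since $S<1$, both $E$ and $E^c$ have positive volume, so all $p_i^k$ are positive. The dual objective tends to $1$ as $\lambda\to0$. If $r>0$, it tends to $\infty$ as $\lambda\to\infty$, so the infimum is attained at a finite point. If $r=0$, we take $\lambda_k=\infty$. The bounds on $\alpha_i^k$ follow from (4).

We have $\psi_{\lambda_k}'(p_i^k)=\kappa_k\alpha_i^k$ with $\kappa_k>0$ independent of $i$. By concavity, every set $E'$ satisfies
$$F_k(E')\le F_k(E)+\kappa_k\Big(\int_{E_k'}A_k-\int_{E_k}A_k\Big).$$
So no $E'$ strictly decreases both integrals. The attainable pairs of integrals form a convex set. Hence $E$ minimizes a nonzero nonnegative combination of the two integrals. Both coefficients are positive, because $A_k>0$ and neither $E$ nor $E^c$ is null. Pointwise minimization gives the claim. ∎

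### B. Proof of Theorems 1 and 2

We use the construction of Section III with the following parameters.

| Case | Statement | $w$ | $a$ |
|---|---|---|---|
| A | Theorem 1 | $n^{-1/(d+1)}/g$ | $\sqrt w$ |
| B | Theorem 2(i) | $n^{-1/(d+2)}/g$ | $gw$ |
| C | Theorem 2(ii) | $n^{-2/(3d)}/g$ | $\sqrt w$ |

In each case $w/s$ grows polynomially in $n$, and $\beta:=w/a\le1/g$. The constants are fixed in the order $\theta$, $c_0$, $K$. For every $\varphi:\mathbb R^d\to[0,1]$,
$$\mathbb P_1\varphi+\mathbb P_2(1-\varphi)=2\mathcal R^*+\int|f_1-f_2|\,|\varphi-\mathbf 1_{E^*}|.\tag{8}$$

Call a sample *$v$-isolated* if no other sample of either class lies within distance $v$ of it. In addition to (a) and (b), the following events hold with probability tending to one.

- (c) $|(\widehat{\mathbb P}_k-\mathbb P_k)\varphi|\le w$ for every $[0,1]$-valued monotone function $\varphi$ of the first coordinate.
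- (d) $\int_{Z_0}|\xi_b^1-\xi_b^2|\gtrsim\min\{1,\nu_b\}$ for all $b\in[h_0,w\ell]$.
- (e) All but $n\ell^{-5}$ samples are $2s\ell^{-3}$-isolated, and all but $n/\ell$ samples are $4s/\ell$-isolated.

Event (c) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Event (e) follows from Markov's inequality, since the expected numbers of exceptions are $O(n\ell^{-3d})$ and $O(n\ell^{-d})$.

For (d), fix $b$ and $z\in Z_0\cap X$. The variable $Y=\xi_b^1(z)-\xi_b^2(z)$ is a sum of independent centered terms, with $\mathbb EY^2\asymp\nu_b^2$ and $\mathbb EY^4\lesssim\nu_b^4+\nu_b^6$. By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\gtrsim\min\{1,\nu_b\}.$$
Changing one sample changes the integral in (d) by at most $2/n$. By McDiarmid's inequality and a polynomial net in $b$, the integral is within $2\ell/\sqrt n=o(\min\{1,\nu_b\})$ of its mean for all $b$ in the range.

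The rest of the proof is deterministic, and all estimates are uniform in $(\varepsilon,\bar\rho,E)$. Suppose that some admissible tuning has a Sinkhorn detector $E$ with excess risk at most $w/\ell$. We derive a contradiction, which proves the theorems with $C_0=K+1$.

We have $|f_1-f_2|\ge\theta$ on $Z_1\cup Z_2$ and $|f_1-f_2|=2a$ a.e. on $Z_0\cap X$. So (8) gives
$$|(E\triangle E^*)\cap(Z_1\cup Z_2)|=o(w),\qquad|(E\triangle U)\cap X|\lesssim\beta.\tag{9}$$
Call the island $B(y_j,w)$ *resolved* if at least half of it lies in $E$ and at least half of the annulus $B(y_j,2w)\setminus B(y_j,w)$ lies in $E^c$. By (9), all but $o(J)$ islands of $Z_1$ are resolved.

Lemma 3 with $u=1/4$, together with (c), gives
$$F_k(U)\le\tfrac12+\tfrac\theta2+w+128\bar\rho+2^{d/2}e^{-1/(128\varepsilon)}.$$
This is less than $1$ for small $c_0$, so Lemma 4 applies to $E$.

**Step 1: the bandwidth satisfies $h\le w\ell$.** Suppose $h>w\ell$. We may assume $4h\le1/20$ by taking $c_0$ small.

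By (9), $|E\cap Z_1|\lesssim w$. Each point lies in $O((1+h/D)^d)$ of the balls $B(y_j,4h)$. Using $wD^d=w^d$, we obtain
$$\frac1J\sum_j\frac{|E\cap B(y_j,4h)|}{h^d}\lesssim w(1+D/h)^d\lesssim w+(w/h)^d=o(1).$$
Hence some resolved island contains a point $z$ with
$$A_2(z)\ge\tau A_1(z),\qquad|E\cap B(z,3h)|=o(h^d).$$
In the rest of this step, $c$ and $C$ depend only on $d$.

Let $y=x_i^2$, and write $y-z=\|y-z\|e$ with $\|e\|=1$. On the ball $B(z+2he,h)\subseteq B(z,3h)$,
$$q_h(\cdot-y)\ge e^{\|y-z\|/h-9/2}\,q_h(z-y).$$
At least half of this ball lies in $E^c$. Therefore
$$\alpha_i^2\,q_h(z-y)\le\frac{q_h(z-y)}{p_i^2}\le Ch^{-d}e^{-\|y-z\|/h}.$$
The right side varies by a bounded factor on each cell. Also $f_2\le2\theta$ on $B(z,1/20)$ and $f_2\le3$ everywhere. So (a) gives $A_2(z)\le C(\theta+e^{-c/h})$.

On the other hand, the islands fill a fraction $O((w/h)^d+(w/D)^d)=o(1)$ of $B(z,h)$, and $f_1\ge1$ on the rest of this ball. Since $\alpha_i^1\ge1$, (a) gives $A_1(z)\ge c$.

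Thus $\tau<1$, provided $\theta$ and $c_0$ are small. The mirror argument in $Z_2$ gives $\tau>1$, a contradiction.

From now on, put $b=\max\{h,h_0\}\le w\ell$, $\nu=\nu_b$ and $\xi=\xi_b^1-\xi_b^2$. Substituting the values of $w$ and $a$, and using $b\le s$ in Case C, we find
$$ga\preceq\nu\preceq1\quad\text{in all cases},\tag{10}$$
$$\beta=a\quad\text{and}\quad b^2\nu^2=b^{2-d}/n\succeq(gw)^3\quad\text{in Cases A and C}.\tag{11}$$

**Step 2: the detector gains little from the noise.** We claim that
$$\sum_k\widehat{\mathbb P}_k(Q_bE_k)\ge2\mathcal R^*-\widetilde O(\nu\beta+w).\tag{12}$$
The left side equals $\sum_k\mathbb P_k(Q_bE_k)+\int_E\xi$. The first term is at least $2\mathcal R^*$ by (8). By (c), $|\int_U\xi|\le2w$. By (b) and (9),
$$\Big|\int_E\xi-\int_U\xi\Big|\le\|\xi\|_\infty\big(|(E\triangle U)\cap X|+|X_b\setminus X|\big)+\frac4n\preceq\nu\beta+w.$$
This proves (12).

**Step 3: the radius is large.** We claim that
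$$\bar\rho\succeq b^2\nu^2,\qquad\text{and}\qquad\bar\rho\ge db^2\ \text{ if }h<h_0.\tag{13}$$

*First suppose $h\ge h_0$*, so that $b=h$. We build a competitor that fits the noise in $Z_0$. Let $\hat f_k=q_h*\widehat{\mathbb P}_k$. Call $\int\varphi\hat f_1$ and $\int(1-\varphi)\hat f_2$ the nominal errors of $\varphi$.

Let $\varphi_0$ equal $1/2$ on $Z_0$ and $\mathbf 1_U$ elsewhere. By symmetry and (8), both true errors of $\varphi_0$ equal $\mathcal R^*+O(a)$. Smoothing changes them by $O(h)$, and sampling changes them by at most $w$, by (c). So both nominal errors of $\varphi_0$ are $\mathcal R^*+\widetilde O(a)$.

Let $m_0\in[-1,1]$ be the mean of $\operatorname{sign}\xi$ on $Z_0$ under the weight $\hat f_1+\hat f_2$, and set
$$\eta=-\tfrac14(\operatorname{sign}\xi-m_0)\mathbf 1_{Z_0}.$$
Then $\varphi_0+\eta$ takes values in $[0,1]$, and $\int\eta(\hat f_1+\hat f_2)=0$. Adding $\eta$ therefore changes each nominal error by
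$$\frac12\int\eta(\hat f_1-\hat f_2)=-\frac18\int_{Z_0}|\xi|+\frac{m_0}8\int_{Z_0}\xi+\frac12\int\eta\,\big(q_h*(f_1-f_2)\big).$$
By (d), the first term is at most $-c\min\{1,\nu\}$. The second is $O(w)$ by (c), and the third is $O(a+h)$.

By Lyapunov's theorem, some set has the same nominal errors as $\varphi_0+\eta$. By Pinsker's inequality, its worst-case errors exceed these by at most $\sqrt r$. Hence
$$S\le\mathcal R^*-c\min\{1,\nu\}+\sqrt r+\widetilde O(a).$$
Since $F_k(E)\ge\widehat{\mathbb P}_k(Q_hE_k)$, inequality (12) gives $S\ge\mathcal R^*-\widetilde O(\nu\beta+w)$. Using (10) and $\beta\le1/g$, we obtain $\nu\preceq\sqrt r+\nu/g$. For large $K$ this forces $r\succeq\nu^2$, which is (13).

*Now suppose $h<h_0$.* Since $\nu\preceq1$, it suffices to exclude $\bar\rho<dh_0^2$. Assume this inequality holds. Apply Lemma 3, with $u=s\ell^{-3}$, to the union of the balls $B(x_i^2,s\ell^{-3})$. By (e), this gives $S=O(\ell^{-5})$.

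Call a sample *fitted* if $t_i^k\le\ell^{-9/2}$. Since $\frac1n\sum_it_i^k\le S$, all but $o(n)$ samples are fitted. By (a), some cell contains fitted samples $x$ and $y$ of classes 1 and 2. In particular $Q_hE(y)\ge1/2$. If $\lambda_1<\infty$, then (4) and (6) give
$$\tfrac12\ge\psi_{\lambda_1}(Q_hE(x))\ge1-\lambda_1\big(2\log2+ds^2\ell^2/h^2\big).$$
Thus $h^2/\lambda_1\lesssim s^2\ell^2$, which is also true if $\lambda_1=\infty$. The same bound holds for $\lambda_2$.

Put $v=s/\ell$. Every fitted sample then has $\alpha_i^k\ge e^{1/\lambda_k}e^{-v^2/h^2}$, and every sample has $\alpha_i^k\le e^{1/\lambda_k}$. Assume $\tau e^{1/\lambda_1}\ge e^{1/\lambda_2}$; the other case is the mirror image. If $x$ is a fitted, $4v$-isolated sample of class 1, then on $B(x,v)$
$$\tau A_1\ge\frac{\tau e^{1/\lambda_1}}n\,q_h(0)\,e^{-3v^2/(2h^2)}>e^{1/\lambda_2}\,q_h(0)\,e^{-9v^2/(2h^2)}\ge A_2,$$
because $v/h\ge\ell^5$. By Lemma 4, $B(x,v)$ lies in $E^c$ up to a null set.

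These balls are disjoint. By (c) and (e), at least $cn$ of them are centered in $Z_2$. Hence $|(E\triangle U)\cap X|\gtrsim nv^d=\ell^{-d}$, which contradicts (9) when $K>d$. This proves (13).

In particular $\bar\rho>0$, which settles Case B. We continue with Cases A and C.

**Step 4: the multipliers are small.** Put $\zeta=\bar\rho^{1/3}$. By (11) and (13), $\zeta\succeq gw$, so $\zeta\ge\max\{w,h\ell\}$ for large $K$. Both true errors of $U$ are $\mathcal R^*+O(w)$. Lemma 3 for $U$ with $u=\zeta$, together with (c), gives
$$S\le\mathcal R^*+C\zeta.\tag{14}$$

Define the length $\gamma=\min_kh/\sqrt{\lambda_k}$, so that $\max_k\lambda_kr=\bar\rho/\gamma^2$. We claim that
$$F_k(E)\ge\lambda_kr/2+\widehat{\mathbb P}_k(Q_bE_k).$$
If $b=h$, this follows from $\psi_\lambda(p)\ge p$. If $b>h$, then (13) gives
$$\mathrm{KL}\big(\mathcal N(x,b^2I_d)\,\|\,\mathcal N(x,h^2I_d)\big)\le\frac{db^2}{2h^2}\le\frac r2.$$
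The Donsker–Varadhan inequality then yields $\psi_\lambda(Q_hE_k)\ge Q_bE_k-\lambda r/2$, and the claim follows.

Summing over $k$ and using (12) and (14), we get $\bar\rho/\gamma^2\preceq\nu\beta+\zeta$. By (10), (11) and (13),
$$\frac{\bar\rho}{\nu\beta}\succeq\frac{b^2\nu}a\succeq gb^2,\qquad\frac{\bar\rho}\zeta=\zeta^2\succeq g^2b^2.$$
Therefore
$$\gamma^2\succeq gb^2.\tag{15}$$

**Step 5: the transition region has small volume.** Put
$$u=\min\{\gamma/\ell,1\},\qquad\bar b=u/\ell,\qquad p=Q_hE,\qquad\varphi=Q_{\bar b}E.$$
By (15), $\bar b\ge\max\{h,s\ell^{K/4}\}$ for large $K$. In particular, $\varphi$ is a Gaussian smoothing of $p$ with bandwidth at most $u/\ell$.

Call a cell *mixed* if its $u$-neighborhood contains a point with $p\ge1/n$ and a point with $1-p\ge1/n$. Let $M$ be the union of the mixed cells.

On a cell that is not mixed, (7) gives $|\varphi-p|\le2/n$ and $\varphi(1-\varphi)\le3/n$. On such a cell,
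$$\psi_{\lambda_1}(p)\ge\varphi-2/n,\qquad\psi_{\lambda_2}(1-p)\ge1-\varphi-2/n.$$

On a mixed cell, (6) shows that both $\log p$ and $\log(1-p)$ are at least $-2\ell-4u^2/h^2\ge-5u^2/h^2$. By (4),
$$\min\{\psi_{\lambda_1}(p),\ \psi_{\lambda_2}(1-p)\}\ge1-5u^2/\gamma^2\ge1-5/\ell^2.$$
By (5), $\varphi$ varies by $o(1)$ on the cell, so one of $\varphi$ and $1-\varphi$ stays below $2/3$ there. Consequently, one of the two differences
$$\psi_{\lambda_1}(p)-\varphi,\qquad\psi_{\lambda_2}(1-p)-(1-\varphi)$$
is at least $1/4$ throughout the cell, and the other is at least $-5/\ell^2$.

Summing over all cells with (a), we obtain
$$2S\ge\frac{\bar\rho}{\gamma^2}+\widehat{\mathbb P}_1\varphi+\widehat{\mathbb P}_2(1-\varphi)+c|M|-\frac4n.$$
Now apply Lemma 2(i) at bandwidth $\bar b$, where $V\le|M|+3/n$. We have $\nu_{\bar b}\le\ell^{-K/4}$ and $\bar b\nu_{\bar b}\le s$. With (8), this gives, for large $K$,
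$$\widehat{\mathbb P}_1\varphi+\widehat{\mathbb P}_2(1-\varphi)\ge2\mathcal R^*-o(1)\,|M|-\widetilde O(s).$$
The last term is at most $w\le\zeta$ in size. Comparing with (14) yields
$$\frac{\bar\rho}{\gamma^2}+|M|\le C\zeta,\tag{16}$$
where $C$ depends only on $d$ and $\theta$.

**Step 6: the resolved islands make the transition region too large.** Since $\bar\rho=\zeta^3$, inequality (16) gives $\gamma\gtrsim\zeta$. Hence $u\gtrsim\zeta/\ell\succeq gw$, and $u\ge w\ell$ for large $K$.

Consider a resolved island with center $y_j$. Because $u\ge h\ell$ and $u\ge w\ell$, the integrals of both $p$ and $1-p$ over $B(y_j,u/2)$ are at least $cw^d$. This ball has bounded volume, and $nw^d\to\infty$. So the ball contains a point with $p\ge1/n$ and a point with $1-p\ge1/n$. Every cell that meets the ball is therefore mixed.

The balls $B(y_j,\min\{u,D\}/2)$ are disjoint and lie in $X$. It follows that
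$$|M|\gtrsim J\min\{u,D\}^d\gtrsim\min\{1,\ w(u/w)^d\}\ge\min\{1,\ u^2/w\}.$$
Here $u^2/w\succeq\zeta^2/w\succeq g\zeta$, so $u^2/(w\zeta)\to\infty$ for large $K$. Since also $\zeta\le c_0^{1/3}$, this contradicts (16) when $c_0$ is small. ∎

### C. Proof of Theorems 3 and 4

In both theorems $h\in[s\ell^2,1]$. We first record two bounds that serve both proofs.

By (4), $\psi_1(Q_hE_k^*)\le\mathbf 1_{E_k^*}+3|Q_hE^*-\mathbf 1_{E^*}|$. Moreover, $\int|Q_hE^*-\mathbf 1_{E^*}|\le\sqrt d\,h\,\mathrm{Per}(E^*)$. Hoeffding's inequality therefore gives, with probability at least $1-n^{-2}$,
$$\widehat{\mathbb P}_k\,\psi_1(Q_hE_k^*)\le\mathcal R^*+Ch,\qquad k=1,2.\tag{17}$$

For any set $E$, let $V=\int_XQ_hE\,(1-Q_hE)\le1/4$. By (4) and Lemma 2(i)–(ii), there is $C_1=C_1(d)$ such that, for all $\lambda>0$,
$$\widehat{\mathbb P}_k\,\psi_\lambda(Q_hE_k)\ge\mathbb P_k(Q_hE_k)+\frac{cV}{\max\{1,\lambda\}}-\ell^{C_1}\nu_h(V+h).\tag{18}$$
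By Lyapunov's theorem, we also have $\max_k\mathbb P_k(Q_hE_k)\ge\mathcal R^*$.

*Proof of Theorem 3.* Here $h=n^{-1/(d+1)}$, $\nu_h^2=h$ and $r=gh$. For every $\lambda>0$,
$$\lambda r+\frac{cV}{\max\{1,\lambda\}}\ge\min\{cV,\ 2\sqrt{crV}\}.$$
Take $K>2C_1$. Then $\ell^{C_1}\nu_h$ is both $o(1)$ and $o(\sqrt r)$, so $\ell^{C_1}\nu_hV$ is at most half of this minimum. By (2) and (18), every $E$ satisfies
$$F_k(E)\ge\mathbb P_k(Q_hE_k)+c'\min\{V,\sqrt{rV}\}-h$$
for a constant $c'>0$.

If $E$ solves (1), then (17) gives $F_k(E)\le\mathcal R^*+r+Ch\le\mathcal R^*+2r$ for both $k$. Choosing $k$ with $\mathbb P_k(Q_hE_k)\ge\mathcal R^*$, we get $\min\{V,\sqrt{rV}\}\lesssim r$, and hence $V\lesssim r$.

For both $k$ we also get $\mathbb P_k(Q_hE_k)\le\mathcal R^*+3r$. Lemma 2(iii) now yields $\mathbb P_k(E_k)\le\mathcal R^*+\widetilde O(r)$, as claimed. ∎

*Proof of Theorem 4.* Here $h=sg$ and $\nu_h=g^{-d/2}$. For large $K$ we have $\ell^{C_1}\nu_h=o(1)$. If $E$ solves (3), then (17) and (18) with $\lambda=1$ give
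$$\mathbb P_k(Q_hE_k)+cV/2\le\mathcal R^*+Ch,\qquad k=1,2.$$
As before, $V\lesssim h$, and Lemma 2(iii) gives $\mathcal R(E)-\mathcal R^*\preceq h$.

For the converse, take $N=\lfloor n^{1-1/d}\rfloor$ disjoint cubes of side $s$ in $X\setminus U$. For $\sigma\in\{\pm1\}^N$, let $f_1$ equal $1+\sigma_j/2$ on the $j$-th cube, $1-\sigma_j/2$ on its mirror image, and $1$ elsewhere in $X$. Let $f_2$ be the mirror image of $f_1$.

Let $E^*$ agree with $\{f_2>f_1\}$ on these $2N$ cubes and with $U\cap X$ elsewhere. It minimizes the sum of the errors, has equal errors, and has perimeter at most $6d$. So the pair lies in $\mathcal C_L$, and (8) holds for it. The excess risk of any detector is therefore at least half of the volume that it misclassifies in the cubes.

Flipping one $\sigma_j$ changes each density by $O(s^d)=O(1/n)$ in squared Hellinger distance. The two joint laws of the samples thus have Hellinger affinity bounded below by a positive constant. Assouad's lemma [19, Theorem 2.12] gives an expected excess risk of at least $cNs^d\asymp n^{-1/d}$ for some $\sigma$. ∎
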